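\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\HF}{\mathrm{HF}}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{On an algebraic dichotomy for the likelihood ratio test in multivariate Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

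\begin{document}
\maketitle

\begin{abstract}
We consider the non-parametric likelihood ratio test in Gaussian location mixtures on $\bR^d$ with a compact parameter space, when the null mixing distribution has a density on an $r$-dimensional submanifold in the interior of that space. The dimension $r$ turns out not to determine the size of the statistic. Twice the log-likelihood ratio, divided by $(\log n/\log\log n)^r$, has a finite limit if and only if the support of the null lies in an algebraic set of dimension $r$, and tends to infinity otherwise. In the algebraic case the limit is $D\{1+(d-r)2^{-r}\}/r!$, where $D$ is the degree of the smallest such set, and a Wilks-type normal approximation holds. On an arc of the curve $y=e^x$ the statistic grows like $\frac34\log n/\log\log\log n$. The same rates and constants describe the chi-square loss of the non-parametric maximum likelihood estimator.
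\end{abstract}

\section{Introduction}

In a regular parametric model, the likelihood ratio test (LRT) counts parameters: twice the log-likelihood ratio is approximately chi-square, and its mean is the dimension of the model. Non-parametric mixtures have no dimension in this sense, but the size of the statistic still measures how many parameters are effectively being fitted. We refer to \citet{lindsay} for background on these models.

To fix the setting, let $\Theta\subseteq\bR^d$, let $\cG$ be the set of probability distributions on $\Theta$, and let $\phi$ be the standard normal density on $\bR^d$. A mixing distribution $g\in\cG$ has marginal density
\[
f_g(x)\coloneqq\int_\Theta\phi(x-\theta)\,\dif g(\theta).
\]
Given an i.i.d.\ sample $X_1,\dots,X_n$ from $f_0\coloneqq f_{g_0}$, where $g_0\in\cG$ is fixed, put $\ell_n(f)\coloneqq\sum_{i=1}^n\log f(X_i)$ and
\[
L_n\coloneqq\sup_{g\in\cG}\ell_n(f_g)-\ell_n(f_0).
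\]
A maximizer $\hat g_n$ is called a non-parametric maximum likelihood estimator (NPMLE).

Early work on $L_n$ concerns a point mass $g_0$. The statistic diverges when $\Theta=\bR$ \citep{hartigan}, at a rate studied by \citet{jiangzhang}, and it converges in distribution when $\Theta$ is a compact interval \citep{agm}. For bounded $\Theta$ and general $g_0$, \citet{zv25} proved that $L_n$ is tight when $g_0$ has finite support and diverges in all other cases. They left the speed of divergence open. \citet{ghosh} subsequently observed that it is $o_\bP(\sqrt n)$.

More is known about the NPMLE. For light-tailed $g_0$ and $\Theta=\bR^d$, its squared Hellinger risk was bounded by a multiple of $(\log n)^{d+1}/n$ in \citet{saha} and of $(\log n)^d/n$ in \citet{wangli}; see \citet{mwy} for an improvement on compact intervals. When $\Theta$ is a cube, \citet{hsw} showed that it has $O_\bP(\kappa_n^d)$ atoms, where
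\[
\kappa_n\coloneqq\frac{\log n}{\log\log n}.
\]
At a finitely supported $g_0$, and again on a cube, its loss is $O_\bP(1/n)$ \citep{zv26} and it has $O_\bP(1)$ atoms \citep{hsw}. Thus the logarithmic exponents in this literature are either zero or governed by the ambient dimension.

We ask what happens between these extremes. How many degrees of freedom does the LRT have when $g_0$ is spread over a curve or a surface? One would expect the order $\kappa_n^r$ for a smooth support of dimension $r$. There is, however, a second way to read the theorem of \citet{zv25}. Finite sets are the algebraic sets of dimension zero, and the moment comparison lemma behind their tightness result rests on a polynomial that vanishes on the support. A countably infinite support is zero-dimensional too, but it is not algebraic, and there the LRT diverges.

We show that this second reading is the one that extends to every dimension. The order is $\kappa_n^r$ if and only if the support lies in an $r$-dimensional algebraic set. In that case we find the exact constant, which depends on $g_0$ only through the dimension and degree of the set. In the plane, for example,
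\[
2L_n=(1+o_\bP(1))\times
\begin{cases}
\frac32\,\log n/\log\log n&\text{on a line segment},\\[2pt]
3\,\log n/\log\log n&\text{on an arc of a circle or a parabola},\\[2pt]
\frac34\,\log n/\log\log\log n&\text{on an arc of }\theta_2=e^{\theta_1},
\end{cases}
\]
however short the arc and whatever density it carries.

\section{Main results}\label{sec:main}

We need some notation from algebraic geometry; see \citet{clo}. Let $I$ be the ideal of real polynomials that vanish on $\supp g_0$. Its zero set $V\subseteq\bC^d$ is the \emph{Zariski closure} of the support, that is, the smallest algebraic set containing it. The \emph{Hilbert function} $\HF(k)$ is the dimension of the space of polynomials of degree at most $k$, viewed as a subspace of $L_2(g_0)$. It satisfies
\begin{equation}\label{eq:HF}
\HF(k)\sim\frac{\deg V}{(\dim V)!}\,k^{\dim V},\qquad k\to\infty,
\end{equation}
where $\deg V$ is the number of points in which $V$ meets a generic complex affine subspace of complementary dimension. Write $\cH^r$ for $r$-dimensional Hausdorff measure. Our assumptions are as follows.

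\begin{itemize}
\item[(GM)] The model is the Gaussian location mixture above, and $\Theta\subseteq\bR^d$ is compact.
\item[(R)] For some $r\in\{1,\dots,d\}$, the distribution $g_0$ is absolutely continuous with respect to $\cH^r$ and is concentrated on a countable union of $r$-dimensional $C^1$ submanifolds of $\bR^d$.
\end{itemize}

No smoothness or lower bound is imposed on the density of $g_0$. The real points of an algebraic set of dimension less than $r$ form an $\cH^r$-null set, so (R) implies $\dim V\ge r$.

Let $\chi^2(f,f_0)\coloneqq\int(f/f_0-1)^2f_0$. Throughout, $T_n$ stands for either of the two quantities
\[
2L_n\qquad\text{and}\qquad n\chi^2(f_{\hat g_n},f_0),
\]
and every statement about $T_n$ is asserted for both. For a deterministic sequence $N_n\to\infty$, we say that \emph{the LRT has $N_n$ degrees of freedom} if $T_n/N_n\to1$ in probability and there are deterministic $\nu_n\sim N_n$ with
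\[
\frac{2L_n-\nu_n}{\sqrt{2\nu_n}}\stackrel{\mathcal D}{\longrightarrow}N(0,1).
\]
The last property is the Wilks phenomenon of \citet{fan}, with a centering that may depend on $g_0$.

\begin{theorem}\label{thm:main}
Assume (GM) and (R), and that $\supp g_0$ lies in the interior of $\Theta$.
\begin{enumerate}
\item If $\supp g_0$ is contained in an algebraic set of dimension $r$, then the LRT has $c(V)\kappa_n^r$ degrees of freedom, where
\begin{equation}\label{eq:c}
c(V)\coloneqq\frac{\deg V}{r!}\Big(1+\frac{d-r}{2^r}\Big).
\end{equation}
\item Otherwise, $T_n/\kappa_n^r\to\infty$ in probability.
\end{enumerate}
\end{theorem}

The two parts follow from more general statements, Theorem~\ref{thm:nonalg} in section~\ref{sec:nonalg} and Theorem~\ref{thm:alg} in section~\ref{sec:alg}.

\begin{remark}
If $g_0$ has a Lebesgue density, then $V=\bC^d$ and there are $\kappa_n^d/d!$ degrees of freedom. For such nulls this gives the rate left open by \citet{zv25}. The boundary of a triangle in the plane gives $\frac92\kappa_n$, and a spherical cap in $\bR^3$ gives $\frac54\kappa_n^2$. The theorem does not cover $r=0$, but for a set of $J$ points \eqref{eq:c} formally equals $J(1+d)$, the number of weights and location coordinates of a $J$-component mixture.
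\end{remark}

To see where \eqref{eq:c} comes from, write $g(Q)\coloneqq\int Q\,\dif g$. A change of size $\delta$ in a moment of order $k$ moves $f_g$ by about $\delta/\sqrt{k!}$, up to factors exponential in $k$. It is therefore visible in the sample when $k!\le n\delta^2$. The next lemma says how large $\delta$ can be when $f_g$ is close to $f_0$. It replaces the moment comparison lemma of \citet[Lemma 2.1]{zv25}, and borrows from its proof the idea of integrating a non-negative polynomial that vanishes on the support.

\begin{lemma}\label{lem:moment}
Assume (GM) and let $r=\dim V\ge1$. There are polynomials $\{Q_\alpha\}_{\alpha\in\bN^d}$ with $Q_0=1$ and $\deg Q_\alpha=|\alpha|$, types $j(\alpha)\in\{0,1,2\}$, and a constant $C$ with the following properties.
\begin{itemize}
\item[(a)] $\theta^\alpha=\sum_{|\beta|\le|\alpha|}c_{\alpha\beta}Q_\beta$ with $\sum_\beta|c_{\alpha\beta}|\le C^{|\alpha|}$.
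\item[(b)] For every $g\in\cG$, \ $|(g-g_0)(Q_\alpha)|\le C^{|\alpha|+1}\chi(f_g,f_0)^{j(\alpha)/2}$.
\item[(c)] Among the indices with $|\alpha|\le k$, there are $\{\deg V+o(1)\}k^r/r!$ of type $0$ and $\{(d-r)\deg V+o(1)\}k^r/r!$ of type $1$.
\end{itemize}
\end{lemma}

The relevant alternatives have $\chi(f_g,f_0)\approx n^{-1/2}$. Moments of type $0$ describe the distribution of mass along $V$. They can change by a constant, and are visible up to order $\kappa_n$. Moments of type $1$ describe displacements in the $d-r$ normal directions. They can change by only $n^{-1/4}$, the scale familiar from overfitted finite mixtures \citep{chen95}, and are visible up to order $\kappa_n/2$. This accounts for the term $(d-r)2^{-r}$. Moments of type $2$ make a negligible contribution, although for $r<d$ they form the vast majority.

\subsection{Nulls with non-algebraic support}\label{sec:nonalg}

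The second part of Theorem~\ref{thm:main} comes from a lower bound that needs no condition on the position of the support within $\Theta$.

\begin{theorem}\label{thm:nonalg}
Assume (GM) and (R). For every integer $m\ge1$,
\[
\frac{T_n}{\kappa_n^r}\ge\frac{\HF(m-1)}{r!\,m^r}-o_\bP(1).
\]
\end{theorem}

Like the divergence proof of \citet{zv25}, the argument perturbs $g_0$ multiplicatively. The difficulty is that the number of perturbations must now grow with $n$. Linear independence in $L_2(g_0)$ is no longer enough, because a polynomial can be extremely small on a transcendental manifold without vanishing there. We construct a polynomial map $\pi:\bR^d\to\bR^r$ of degree at most $m$ that sends $\HF(m-1)$ separate pieces of the support onto one set of positive measure. Polynomials in $\pi$ can then be prescribed independently on these pieces, and they obey the usual inequalities for polynomials on $\bR^r$.

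The following example shows that the actual rate need not be a power of $\kappa_n$. In particular, $\dim V$, which equals two here, does not give the exponent either.

\begin{theorem}\label{thm:exp}
Assume (GM) with $d=2$. Let $g_0$ have a density with respect to arc length on the curve $\theta_2=e^{\theta_1}$, and let its support lie in the interior of $\Theta$. Then the LRT has $\frac34\log n/\log\log\log n$ degrees of freedom.
\end{theorem}

\subsection{Nulls supported on algebraic sets}\label{sec:alg}

The upper bound in the first part of Theorem~\ref{thm:main} holds for every infinitely supported null, including discrete and fractal ones.

\begin{theorem}\label{thm:alg}
Assume (GM), let $r=\dim V\ge1$, and define $c(V)$ by \eqref{eq:c}.
\begin{enumerate}
\item We have $T_n/\kappa_n^r\le c(V)+o_\bP(1)$.
\item If $g_0\ll\cH^r$ and $\supp g_0$ lies in the interior of $\Theta$, the LRT has $c(V)\kappa_n^r$ degrees of freedom.
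\item If $g_0\ll\cH^r$ and $\Theta\subseteq V$, the LRT has $(\deg V)\kappa_n^r/r!$ degrees of freedom.
\end{enumerate}
\end{theorem}

Parts 2 and 3 show that the NPMLE adapts to polynomial relations among the coordinates of $\theta$. Compared with an NPMLE that is told the relations, its loss is larger by exactly the factor $1+(d-r)2^{-r}$.

The closest precedent for part 1 is \citet{ap}, who use the Hilbert function to bound the rank needed to approximate a smooth kernel on a variety. That corresponds to the moments of type $0$. Our alternatives are free to leave the variety, which brings in the ideal $I^2$ and the second scale $\kappa_n/2$. Hilbert functions were also used by \citet{ppl} to learn the dimension of a support from moment matrices. In approximation theory, \citet{sadullaev} characterized algebraic sets among analytic sets by growth estimates for polynomials, and \citet{cp} studied such estimates on the exponential curve. Our lower bound in parts 2 and 3 uses an $L_1$ version of Sadullaev's estimate, which we prove as Lemma~\ref{lem:variety}.

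\subsection{General criteria for counting degrees of freedom}\label{sec:gen}

All of the above results are derived from two deterministic criteria. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L_2(f_0)$. For functions of $\theta$, let $\|\cdot\|_1$ be the norm of $L_1(g_0)$. Define the Hermite polynomials by $e^{\theta\cdot x-|\theta|^2/2}=\sum_\alpha\theta^\alpha H_\alpha(x)/\alpha!$, and put
\[
h_\alpha\coloneqq\frac{\phi}{f_0}\frac{H_\alpha}{\alpha!},\qquad K\coloneqq\lceil4\kappa_n\rceil,\qquad\rho\coloneqq(\log n)^d,\qquad\cU_n\coloneqq\mathrm{span}\{h_\alpha:1\le|\alpha|\le K\}.
\]
As in \citet{agm} and \citet{zv25}, we expand $\sqrt n(f_g/f_0-1)$ in moments. Its truncation at order $K$ is
\[
v_g\coloneqq\sqrt n\sum_{1\le|\alpha|\le K}(g-g_0)(\theta^\alpha)\,h_\alpha\in\cU_n.
\]
For a polynomial $Q=\sum c_\alpha\theta^\alpha$, let $Q^*\coloneqq\sum c_\alpha H_\alpha$, so that $\int Q^*f_g=g(Q)$. Finally, let $\iota=1$ if $\supp g_0$ lies in the interior of $\Theta$, and $\iota=0$ otherwise. The following conditions on a sequence $N_n\to\infty$ are required only for large $n$.

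\begin{itemize}
\item[(A1)] There are subspaces $E_n\subseteq\cU_n$ with $\dim E_n\le N_n$ such that $\dist(v_g,E_n)\le1/\rho$ for all $g\in\cG$ with $\|v_g\|\le\rho$.
\item[(A2)] There are $\eta>0$ and linear spaces $W_n$ of real polynomials of degree at most $K$, with $\dim W_n\ge N_n$, such that
\[
\|Q^*\|\le n^{-2\eta}\big(n^{1/2}\|Q\|_1+\iota\,n^{1/4}\|\nabla Q\|_1\big),\qquad Q\in W_n.
\]
\end{itemize}

\begin{theorem}\label{thm:gen}
Assume (GM) and let $N_n\to\infty$.
\begin{enumerate}
\item Under (A1), $\sqrt{T_n}\le\sqrt{N_n}+O_\bP(1)$.
\item Under (A2), $\sqrt{T_n}\ge\sqrt{N_n}-O_\bP(1)$.
\item If, for every $\eps\in(0,1)$, (A1) holds for $(1+\eps)N_n$ and (A2) holds for $(1-\eps)N_n$, then the LRT has $N_n$ degrees of freedom.
\end{enumerate}
\end{theorem}

The expansions of \citet{agm} and \citet{zv25} require a Donsker score set, which is not available when $L_n$ diverges. We instead couple the likelihood with the projection of a Gaussian vector onto a convex set of growing dimension. Normal limits for such projections were studied by \citet{hss}. Here the Gaussian Poincar\'e inequality suffices.

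\section{Conclusions and discussion}

The distinction between finite and infinite support found by \citet{zv25} is the zero-dimensional case of a distinction between algebraic and non-algebraic support. Under (R), the LRT has the order predicted by the geometric dimension only when the support is algebraic. Its leading term then records the degree and the codimension of the Zariski closure, and no other feature of the null.

These are limit theorems for a fixed $g_0$. The error terms involve iterated logarithms, so the leading terms should not be used as critical values. We have determined the exact rate for only one transcendental curve. The proof suggests that for other analytic curves it depends on how quickly their complex continuation escapes to infinity. Poisson mixtures also remain open. Their moment structure is similar, but our quadratic expansion uses Gaussian hypercontractivity.

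\begin{thebibliography}{99}\small
\bibitem[Altschuler and Parrilo(2023)]{ap} Altschuler, J.~M. and Parrilo, P.~A. (2023). Kernel approximation on algebraic varieties. \emph{SIAM J. Appl. Algebra Geom.} 7. arXiv:2106.02755.
\bibitem[Aza\"is et~al.(2009)]{agm} Aza\"is, J.-M., Gassiat, \'E. and Mercadier, C. (2009). The likelihood ratio test for general mixture models with or without structural parameter. \emph{ESAIM Probab. Stat.} 13.
\bibitem[Brudnyi and Ganzburg(1973)]{bg} Brudnyi, Yu.~A. and Ganzburg, M.~I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7.
\bibitem[Chen(1995)]{chen95} Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.} 23.
\bibitem[Coman and Poletsky(2003)]{cp} Coman, D. and Poletsky, E.~A. (2003). Bernstein--Walsh inequalities and the exponential curve in $\bC^2$. \emph{Proc. Amer. Math. Soc.} 131.
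\bibitem[Cox et~al.(2015)]{clo} Cox, D.~A., Little, J. and O'Shea, D. (2015). \emph{Ideals, Varieties, and Algorithms}, 4th ed. Springer.
\bibitem[Fan et~al.(2001)]{fan} Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. \emph{Ann. Statist.} 29.
\bibitem[Ghosh et~al.(2026)]{ghosh} Ghosh, S., Guntuboyina, A., Mukherjee, S. and Tran, H.-S. (2026). Gaussian mixtures and non-parametric likelihoods through the lens of statistical mechanics. arXiv:2603.23196.
\bibitem[Han, Sen and Shen(2022)]{hss} Han, Q., Sen, B. and Shen, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. \emph{Ann. Statist.} 50.
\bibitem[Han, Shen and Wu(2026)]{hsw} Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.
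\bibitem[Hartigan(1985)]{hartigan} Hartigan, J.~A. (1985). A failure of likelihood asymptotics for normal mixtures. In \emph{Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, vol.~II.
\bibitem[Hartshorne(1977)]{hartshorne} Hartshorne, R. (1977). \emph{Algebraic Geometry}. Springer.
\bibitem[Janson(1997)]{janson} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem[Jiang and Zhang(2019)]{jiangzhang} Jiang, W. and Zhang, C.-H. (2019). Rate of divergence of the nonparametric likelihood ratio test for Gaussian mixtures. \emph{Bernoulli} 25.
\bibitem[Lindsay(1995)]{lindsay} Lindsay, B.~G. (1995). \emph{Mixture Models: Theory, Geometry and Applications}. IMS.
\bibitem[Ma et~al.(2025)]{mwy} Ma, Y., Wu, Y. and Yang, P. (2025). On the best approximation by finite Gaussian mixtures. \emph{IEEE Trans. Inform. Theory} 71.
\bibitem[Mumford(1976)]{mumford} Mumford, D. (1976). \emph{Algebraic Geometry I: Complex Projective Varieties}. Springer.
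\bibitem[Pauwels et~al.(2021)]{ppl} Pauwels, E., Putinar, M. and Lasserre, J.-B. (2021). Data analysis from empirical moments and the Christoffel function. \emph{Found. Comput. Math.} 21.
\bibitem[Pollard(2002)]{pollard} Pollard, D. (2002). \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press.
\bibitem[Sadullaev(1983)]{sadullaev} Sadullaev, A. (1983). An estimate for polynomials on analytic sets. \emph{Math. USSR Izv.} 20.
\bibitem[Saha and Guntuboyina(2020)]{saha} Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.} 48.
\bibitem[Wang and Li(2026)]{wangli} Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.
\bibitem[Zhang and Volgushev(2025)]{zv25} Zhang, Y. and Volgushev, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.
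\bibitem[Zhang and Volgushev(2026)]{zv26} Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
\end{thebibliography}

\section{Supplement}

\subsection{Notation and basic estimates}\label{sec:basic}

Constants $c,C>0$ may change from line to line. They may depend on $\Theta$ and $g_0$, but never on $n$, $g$, or the varying degree of a polynomial. We write $|\cdot|$ for the Euclidean norm of a vector and put $M\coloneqq1+\sup_\Theta|\theta|$. For a polynomial $Q$, let $\|Q\|_c$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and on a fixed bounded set $|Q|+|\nabla Q|\le C^{\deg Q+1}\|Q\|_c$.

If $k\sim a\kappa_n$ with $a>0$, then $k!=n^{a+o(1)}$ and $C^k=n^{o(1)}$. We use this without further comment. Since $(k+l)!\ge k!\,l!$, for every $C$ there is a $C'$ with
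\begin{equation}\label{eq:tail}
\sum_{|\alpha|\ge k}\frac{C^{|\alpha|+1}}{\sqrt{|\alpha|!}}\le\frac{(C')^{k+1}}{\sqrt{k!}},\qquad k\ge0.
\end{equation}
For $k=\lceil\log\log n\rceil$, the right-hand side tends to zero faster than any power of $1/\log n$.

\begin{lemma}\label{lem:hermite}
Assume (GM).
\begin{itemize}
\item[(i)] $\|h_\alpha\|\le C^{|\alpha|+1}/\sqrt{|\alpha|!}$, and $\|Q^*\|\le C^{k+1}\sqrt{k!}\,\|Q\|_c$ if $\deg Q\le k$.
\item[(ii)] $\langle h_\alpha,H_\beta\rangle=\mathbf 1_{\{\alpha=\beta\}}$. In particular, the elements of $\cU_n$ have mean zero under $f_0$, and $\langle v_g,Q^*\rangle=\sqrt n\,(g-g_0)(Q)$ if $\deg Q\le K$.
\item[(iii)] $\|u\|_{L_4(f_0)}\le C^K\|u\|$ for $u\in\cU_n$.
\item[(iv)] There is a function $R_n$ with $\|R_n\|\le n^{-2+o(1)}$ such that $|f_g/f_0-1-v_g/\sqrt n|\le R_n$ for all $g\in\cG$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (ii) is the relation $\int H_\alpha H_\beta\,\phi=\alpha!\,\mathbf 1_{\{\alpha=\beta\}}$. Put $w=\phi/f_0$. Both $w$ and $1/w$ are at most $e^{M|x|+M^2/2}$, so they have moments of all orders under $\phi$. By hypercontractivity \citep[Chapter 5]{janson}, a polynomial $P$ of degree at most $k$ satisfies $\|P\|_{L_q(\phi)}\le(q-1)^{k/2}\|P\|_{L_2(\phi)}$ for $q\ge2$. With the Cauchy--Schwarz inequality this gives
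\begin{equation}\label{eq:hyper}
\|P\|+\|wP\|_{L_4(f_0)}\le C^{k+1}\|P\|_{L_2(\phi)}.
\end{equation}
Part (i) follows because $d^{-|\alpha|}|\alpha|!\le\alpha!\le|\alpha|!$. Next,
\[
\|P\|_{L_2(\phi)}^2=\langle wP,P\rangle\le C^{k+1}\|wP\|\,\|P\|_{L_2(\phi)},
\]
and inserting this in \eqref{eq:hyper} proves (iii). For (iv), integrate the generating function of the $H_\alpha$ against $g-g_0$, take $R_n=2\sum_{|\alpha|>K}M^{|\alpha|}|h_\alpha|$, and apply (i) and \eqref{eq:tail}.
\end{proof}

We also use the Remez inequality of \citet{bg}. If $B\subseteq\bR^r$ is a convex body, $S\subseteq B$ has positive measure, and $A$ is a real polynomial of degree at most $k$, then $\sup_B|A|\le\{4r\,\Leb(B)/\Leb(S)\}^k\sup_S|A|$. Apply it to the subset of $S$ where $|A|$ is at most twice its average over $S$, which carries at least half of the measure. Since $\|A\|_c\le C^{k+1}\sup_{[-1,1]^r}|A|$, we obtain
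\begin{equation}\label{eq:remez}
\|A\|_c\le\Big(\frac{C_r}{\Leb(S)}\Big)^{k+1}\int_S|A(t)|\,\dif t,\qquad S\subseteq[-2,2]^r,
\end{equation}
where $C_r\ge2$ depends only on $r$. After enlarging $C_r$, this holds for complex coefficients as well.

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the first case $\dim V=r$, and part 2 of Theorem~\ref{thm:alg} applies. In the second case $\dim V>r$, so $\HF(m-1)/m^r\to\infty$ by \eqref{eq:HF}, and the claim follows from Theorem~\ref{thm:nonalg}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
If $I=\{0\}$, take $Q_\alpha=\theta^\alpha$ and $j\equiv0$. Otherwise, fix monic Gr\"obner bases of $I$ and $I^2$ for the graded lexicographic order. Let $j(\alpha)$ be the largest $j\in\{0,1,2\}$ such that $\theta^\alpha$ is the leading monomial of an element of $I^j$, where $I^0=\bR[\theta]$. If $j(\alpha)=0$, put $Q_\alpha=\theta^\alpha$. If $j(\alpha)\ge1$, put $Q_\alpha=\theta^\gamma G$, where $G$ belongs to the basis of $I^{j(\alpha)}$ and $\theta^\gamma G$ has leading monomial $\theta^\alpha$.

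(a) Give $\theta^\alpha$ the weight $\omega\cdot\alpha$, where $\omega_l=b^d+b^{d-l}$. For a large enough integer $b$, the leading monomial of each of the finitely many basis elements has strictly larger weight than its other monomials. Hence $\theta^\alpha-Q_\alpha$ is a combination of monomials of smaller weight and of degree at most $|\alpha|$, and $\|\theta^\alpha-Q_\alpha\|_c\le C_0$ for a constant $C_0$. Induction on the weight gives an expansion with $\sum_\beta|c_{\alpha\beta}|\le(1+C_0)^{\omega\cdot\alpha}\le C^{|\alpha|}$.

(b) Let $P$ be the sum of the squares of a finite set of generators of $I$. Since $g_0(P)=0$,
\[
g(P)=\langle f_g/f_0-1,P^*\rangle\le C\chi(f_g,f_0).
\]
Each of the finitely many basis elements $G$ of $I^j$ satisfies $|G|\le CP^{j/2}$ on $\Theta$. Thus $|Q_\alpha|\le C^{|\alpha|+1}P^{j(\alpha)/2}$ on $\Theta$, and (b) follows from Jensen's inequality.

(c) For an ideal $J$, let $\HF_J(k)$ be the dimension of the space of polynomials of degree at most $k$ modulo $J$. For a graded order, this is the number of monomials of degree at most $k$ that are not leading monomials of elements of $J$ \citep[Chapter 9]{clo}. The two counts are therefore $\HF(k)$ and $\HF_{I^2}(k)-\HF(k)$.

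Hilbert functions do not change when we pass to $R=\bC[\theta]$. A complex polynomial vanishes on $\supp g_0$ if and only if its real and imaginary parts do, so $IR$ is the radical ideal of $V$. For an ideal $J\subseteq R$ with zero set $V$, the associativity formula for degrees states that
\[
\HF_J(k)\sim\frac{k^r}{r!}\sum_{\mathfrak p}\mathrm{length}(R_{\mathfrak p}/JR_{\mathfrak p})\,\deg V(\mathfrak p),
\]
where $\mathfrak p$ runs over the prime ideals of the $r$-dimensional components $V(\mathfrak p)$ of $V$. (Apply \citet[Proposition I.7.4]{hartshorne} to the homogenization of $J$.) Each $R_{\mathfrak p}$ is a regular local ring of dimension $d-r$, and its maximal ideal is $IR_{\mathfrak p}$ because $IR$ is radical. For $J=I^2R$, every length in the sum therefore equals $1+(d-r)$. Together with \eqref{eq:HF}, this proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonalg}}

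Fix $m$ and put $s=\HF(m-1)$. Constants in this subsection may depend on $m$. We first construct the map described in section~\ref{sec:nonalg}.

\begin{lemma}\label{lem:sheets}
Assume (R). There are polynomials $B_1,\dots,B_s$ of degree at most $m-1$, a polynomial map $\pi:\bR^d\to\bR^r$ of degree at most $m$, and a set $S\subseteq[-1,1]^r$ of positive measure such that
\[
\sum_{i=1}^s\int_S|A_i(t)|\,\dif t\le C\,\Big\|\sum_{i=1}^sB_i\cdot(A_i\circ\pi)\Big\|_1
\]
for all polynomials $A_1,\dots,A_s$ on $\bR^r$.
\end{lemma}

\begin{proof}
Call a point \emph{good} if it equals $\gamma(0)$ for a $C^1$ embedding $\gamma$ of a neighborhood of $0\in\bR^r$ such that $g_0\ge c\,\gamma_\#(\Leb|_{S'})$, for some $c>0$ and some Borel set $S'$ of Lebesgue density one at $0$. Here $\gamma_\#$ denotes the push-forward. By (R), $g_0$ is concentrated on countably many charts and has a Lebesgue density in each. Applying the Lebesgue density theorem to the sets where this density exceeds $1/l$, $l\ge1$, shows that $g_0$-almost every point is good.

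A polynomial that vanishes at all good points thus belongs to $I$. Hence the evaluations at good points span an $s$-dimensional space of functionals on the polynomials of degree at most $m-1$. We can therefore choose good points $\xi_1,\dots,\xi_s$ and such polynomials $B_i$ with $B_i(\xi_j)=\mathbf 1_{\{i=j\}}$. Let $\gamma_j$ and $S_j$ be the embedding and the set attached to $\xi_j$. For $r\times d$ matrices $\Gamma_1,\dots,\Gamma_s$, put
\[
\pi(\theta)\coloneqq\sum_{i=1}^sB_i(\theta)\,\Gamma_i(\theta-\xi_i).
\]
Then $\pi(\xi_j)=0$ for all $j$. The Jacobian determinant of $\pi\circ\gamma_j$ at $0$ is a polynomial in the entries of the matrices. It is not the zero polynomial, since it equals $\det(\Gamma_j\gamma_j'(0))$ when $\Gamma_i=0$ for all $i\ne j$. Choose the matrices so that all $s$ determinants are non-zero.

After shrinking the domains, each $\pi\circ\gamma_j$ is a $C^1$ diffeomorphism between neighborhoods of $0$ that fixes $0$. Each set $(\pi\circ\gamma_j)(S_j)$ has density one at $0$, and so has their intersection. Let $S$ be the part of this intersection in a small ball around $0$, and let $\sigma_j=\gamma_j\circ(\pi\circ\gamma_j)^{-1}$. For $Q=\sum_iB_i\cdot(A_i\circ\pi)$ and $t\in S$,
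\[
Q(\sigma_j(t))=\sum_{i=1}^sB_i(\sigma_j(t))A_i(t).
\]
The matrix $(B_i(\sigma_j(t)))_{i,j}$ is continuous in $t$ and is the identity at $t=0$. If the ball is small enough, then $\sum_i|A_i|\le2\sum_j|Q\circ\sigma_j|$ on $S$. A change of variables gives $\int_S|Q\circ\sigma_j|\le C\int_{S_j}|Q\circ\gamma_j|\le C\|Q\|_1$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonalg}]
Fix $\eps\in(0,1)$ and let $k=\lfloor(1-\eps)\kappa_n\rfloor$. Let $W_n$ consist of the polynomials $Q=\sum_iB_i\cdot(A_i\circ\pi)$ with $\deg A_i\le k/m-1$. They have degree at most $k$. By Lemma~\ref{lem:sheets} and \eqref{eq:remez}, $\sum_i\|A_i\|_c\le C^k\|Q\|_1$. In particular $Q$ determines the $A_i$, so $\dim W_n\sim s(k/m)^r/r!$. Since $\|Q\|_c\le C^k\sum_i\|A_i\|_c$, Lemma~\ref{lem:hermite}(i) gives
\[
\|Q^*\|\le C^k\sqrt{k!}\,\|Q\|_1=n^{(1-\eps)/2+o(1)}\|Q\|_1.
\]
Thus (A2) holds with $\eta=\eps/5$. Apply Theorem~\ref{thm:gen} and let $\eps\to0$.
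\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

Put $\lambda_n=\log n/\log\log\log n$, $q=\lceil\log\log n\rceil$ and $P(\theta)=\theta_2-e^{\theta_1}$, and fix $\eps\in(0,1/4)$. Note that $(Cq)^{a\lambda_n}=n^{a+o(1)}$ for fixed $a,C>0$. By Theorem~\ref{thm:gen}, it suffices to verify (A1) with dimension $(\frac34+2\eps+o(1))\lambda_n$ and (A2) with dimension $(\frac34-2\eps-o(1))\lambda_n$.

For an entire function $F$, let $[F]$ be its Taylor polynomial at $0$ of total degree $K$. Suppose that $F=\theta_2^je^{s\theta_1}$ with $0\le s\le2$ and $j\le\kappa_n/2$. Using Lemma~\ref{lem:hermite}(i) and $(j+l)!\le2^{j+l}j!\,l!$, we get for large $n$
\begin{equation}\label{eq:entire}
\|[F]^*\|\le C^{j+1}\sqrt{j!},\qquad\sup_\Theta\big(|F-[F]|+|\nabla(F-[F])|\big)\le\frac{C^K}{(K-j)!}\le n^{-3}.
\end{equation}

\emph{Verification of (A1).} Let $\|v_g\|\le\rho$. Apply \eqref{eq:entire} to the three terms of $P^2$. Since $g_0(P^2)=0$, Lemma~\ref{lem:hermite}(ii) gives
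\begin{equation}\label{eq:P}
g(P^2)\le C\rho\,n^{-1/2},\qquad g(|P|)\le C\rho^{1/2}n^{-1/4}.
\end{equation}
Define $\Phi(\theta)=\sum_{1\le|\alpha|\le K}\theta^\alpha h_\alpha$, so that $v_g=\sqrt n\int\Phi\,\dif(g-g_0)$. Taylor's formula in $\theta_2$ around $e^{\theta_1}$ gives, for $\theta\in\Theta$,
\begin{equation}\label{eq:Phi}
\Phi(\theta)=\Phi_0(\theta_1)+P(\theta)\Phi_1(\theta_1)+P(\theta)^2\sum_{1\le|\alpha|\le K}\varphi_\alpha(\theta)h_\alpha,
\end{equation}
where $\Phi_0(t)=\Phi(t,e^t)$, $\Phi_1(t)=(\partial_2\Phi)(t,e^t)$ and $|\varphi_\alpha|\le C^{|\alpha|+1}$.

By Lemma~\ref{lem:hermite}(i), $\|\Phi(\theta)\|+\|\partial_2\Phi(\theta)\|\le Ce^{C|\theta|^2}$ for all $\theta\in\bC^2$. On the complex disc $|t|\le q/4$, the norms of $\Phi_0$ and $\Phi_1$ are therefore at most $\exp(C\sqrt{\log n})=n^{o(1)}$. By Cauchy's estimates, keeping only the first $\lceil a\lambda_n\rceil$ terms of either Taylor series causes an error of norm at most $n^{o(1)}(4M/q)^{a\lambda_n}=n^{-a+o(1)}$ on $|t|\le M$.

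Let $E_n$ be spanned by the first $\lceil(\frac12+\eps)\lambda_n\rceil$ Taylor coefficients of $\Phi_0$, the first $\lceil(\frac14+\eps)\lambda_n\rceil$ of $\Phi_1$, and the $h_\alpha$ with $1\le|\alpha|\le q$. It has the required dimension. By \eqref{eq:P}, \eqref{eq:Phi} and \eqref{eq:tail}, for large $n$,
\[
\dist(v_g,E_n)\le n^{-\eps+o(1)}+\rho\,C^{q+1}/\sqrt{q!}\le1/\rho.
\]

\emph{Verification of (A2).} For $l=qj+i$ with $0\le i<q$, let $F_l=\theta_2^je^{i\theta_1/q}$. At the point $(t,e^t)$ it takes the value $z^l$, where $z=e^{t/q}$. Given polynomials $A=\sum a_lz^l$ and $B=\sum b_lz^l$ of degrees at most $(\frac12-\eps)\lambda_n$ and $(\frac14-\eps)\lambda_n$, set
\[
F\coloneqq\sum_la_l\,(F_l-P\,\partial_2F_l)+\sum_lb_l\,PF_l.
\]
On the curve, $F=A(z)$ and $\partial_2F=B(z)$. Under $g_0$, the density of $\theta_1$ is bounded below on a set of positive measure. Hence the density of $z$ is at least $c$ on a subset of $[0,2]$ of measure at least $c/q$. By \eqref{eq:remez},
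\begin{equation}\label{eq:AB}
\|A\|_c+\|B\|_c\le n^{-\eps+o(1)}\big(n^{1/2}\|F\|_1+n^{1/4}\|\nabla F\|_1\big).
\end{equation}
The function $F$ is a combination of functions $\theta_2^je^{s\theta_1}$ with $0\le s\le2$ and $j\le\lambda_n/q+1=o(\kappa_n)$. The absolute values of its coefficients sum to at most $C\lambda_n(\|A\|_c+\|B\|_c)$. By the second bound in \eqref{eq:entire}, replacing $F$ with $Q=[F]$ in \eqref{eq:AB} adds a term $o(1)(\|A\|_c+\|B\|_c)$, which can be absorbed on the left. By the first bound, $\|Q^*\|\le n^{o(1)}(\|A\|_c+\|B\|_c)$. The map $(A,B)\mapsto Q$ is thus injective, and its range satisfies (A2) with $\eta=\eps/3$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

The lower bound needs many polynomials that cannot be small on the support. We start with an irreducible variety.

\begin{lemma}\label{lem:variety}
Let $X\subseteq\bC^d$ be an irreducible algebraic set of dimension $r\ge1$ and degree $D$. Let $\mu\ll\cH^r$ be a non-zero finite measure with bounded support in $X\cap\bR^d$. There are linear spaces $Y_k$ of real polynomials of degree at most $k$ such that $\dim Y_k\sim Dk^r/r!$ and
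\[
\|Q\|_c\le C^{k+1}\int|Q|\,\dif\mu,\qquad Q\in Y_k.
\]
\end{lemma}

\begin{proof}
We use Noether normalization in the following form \citep[Chapters 2--5]{mumford}. After a generic linear change of coordinates, put $t=(\theta_1,\dots,\theta_r)$ and $y=\theta_{r+1}$, with $y=1$ if $r=d$. There is a polynomial $\Delta(t)\not\equiv0$ such that $X^\circ=X\cap\{\Delta\ne0\}$ is a connected complex manifold, $t:X^\circ\to\{\Delta\ne0\}$ is an unramified holomorphic covering with $D$ sheets, and $y$ is injective on each fiber. The change of coordinates can be taken real, because real matrices are Zariski dense. It alters $\|Q\|_c$ by a factor of at most $C^k$. Define
\[
Y_k\coloneqq\Big\{\sum_{j=0}^{D-1}A_j(t)y^j:\ \deg A_j\le k-D\Big\},
\]
which has the stated dimension. Let $\cK\subseteq X^\circ$ be the preimage of a closed polydisc in $\{\Delta\ne0\}$. Inverting the Vandermonde matrix on each fiber bounds every $A_j$ on the polydisc by $C\sup_\cK|Q|$. Cauchy's estimates then give
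\begin{equation}\label{eq:K}
\|Q\|_c\le C^{k+1}\sup_\cK|Q|,\qquad Q\in Y_k.
\end{equation}

Call a set $U\subseteq X^\circ$ \emph{controlled} if there are a compact $\cK'\subseteq X^\circ$ containing $U$ and constants $C,\tau>0$ such that
\[
\sup_U|F|\le C\Big(\int|F|\,\dif\mu\Big)^\tau
\]
for all holomorphic $F$ on $X^\circ$ with $\sup_{\cK'}|F|\le1$. Finite unions of controlled sets are controlled. It suffices to show that $\cK$ is controlled. Indeed, we may then take $F=Q/(C_1^k\|Q\|_c)$ with $C_1=1+\sup_{\cK'}|\theta|$ and combine the result with \eqref{eq:K}.

We first find one controlled open set. The set $X\setminus X^\circ$ has dimension less than $r$, so it is $\mu$-null. Hence $t$ has a local holomorphic inverse $\gamma$ whose image has positive $\mu$-measure. The pull-back of $\mu$ by $\gamma$ lives on $\bR^r$, and it is absolutely continuous because $\gamma$ is locally Lipschitz. Let $S$ be a set of positive measure on which its density is bounded below, and let $t_0$ be a density point of $S$.

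Write $\Omega_b$ for the closed polydisc with center $t_0$ and radius $b$. Fix $b_0$ such that $\gamma$ is defined near $\Omega_{b_0}$. Then fix $b\le b_0/C_r^2$ such that $S$ fills at least half of the cube $\Omega_b\cap\bR^r$. Suppose that $|F\circ\gamma|\le1$ on $\Omega_{b_0}$, and put $\delta=\int|F|\,\dif\mu$. On $\Omega_b$, the function $F\circ\gamma$ differs from its Taylor polynomial of degree $l$ at $t_0$ by at most $C_r^{-2l}$. Applying \eqref{eq:remez} to this polynomial in the variable $(t-t_0)/b$ gives
\[
\sup_{\Omega_b}|F\circ\gamma|\le C\big(C_r^l\,\delta+C_r^{-l}\big),\qquad l\ge0.
\]
Optimizing over $l$ yields the bound $C\sqrt\delta$, so $\gamma(\Omega_b)$ is controlled.

For concentric balls of radii $a$, $2a$ and $4a$ in a chart, apply Hadamard's three circles theorem on complex lines through the center. It bounds the supremum of $|F|$ on the middle ball by the geometric mean of its suprema on the other two. So the radius of a controlled ball can be doubled as long as the closure of the largest ball stays in the chart. The set of points with a controlled neighborhood is therefore closed, as well as open and non-empty. It equals $X^\circ$ by connectedness, and $\cK$ is controlled by compactness.
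\end{proof}

\begin{lemma}\label{lem:spaces}
Let $r=\dim V\ge1$ and $g_0\ll\cH^r$. There are linear spaces $W_k^0$ and $W_k^1\subseteq I$ of real polynomials of degree at most $k$, of dimensions $\{\deg V+o(1)\}k^r/r!$ and $\{(d-r)\deg V+o(1)\}k^r/r!$, such that
\[
\|Q\|_c\le C^{k+1}\|Q\|_1\ \text{ on }W_k^0,\qquad\|Q\|_c\le C^{k+1}\|\nabla Q\|_1\ \text{ on }W_k^1.
\]
\end{lemma}

\begin{proof}
Let $V_1,\dots,V_s$ be the irreducible components of $V$. We have $g_0(V_i\setminus Y)>0$ for every algebraic set $Y\subsetneq V_i$, since otherwise $Y\cup\bigcup_{j\ne i}V_j$ would be a smaller algebraic set containing the support. This has two consequences. First, each $V_i$ has dimension $r$, so $\deg V=\sum_i\deg V_i$. Second, the real points of $V_i$ are Zariski dense in it, so its ideal is generated by real polynomials.

Choose a real polynomial $G_i$ that vanishes on every $V_j$ with $j\ne i$, but not identically on $V_i$. By the Jacobian criterion, there are real polynomials $P_{i1},\dots,P_{i,d-r}$ vanishing on $V_i$ whose gradients are linearly independent outside a proper algebraic subset of $V_i$. Let $\mu_i$ be the restriction of $g_0$ to the points of $V_i$ at which $|G_i|\ge c$ and $|\sum_la_l\nabla P_{il}|\ge c|a|$ for all $a\in\bR^{d-r}$. For small $c$ this measure is non-zero. Let $Y_{i,k}$ be the spaces given by Lemma~\ref{lem:variety} for $(V_i,\mu_i)$. For a sufficiently large fixed integer $b$, put
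\[
W_k^0\coloneqq\Big\{\sum_iG_iA_i:\ A_i\in Y_{i,k-b}\Big\},\qquad W_k^1\coloneqq\Big\{\sum_{i,l}G_i^2P_{il}A_{il}:\ A_{il}\in Y_{i,k-b}\Big\}.
\]
On $V_i$, an element of $W_k^0$ equals $G_iA_i$. An element of $W_k^1$ vanishes on $V_i$ and has gradient $G_i^2\sum_lA_{il}\nabla P_{il}$ there. Lemma~\ref{lem:variety} thus gives $\|A_i\|_c\le C^{k+1}\|Q\|_1$ in the first case and $\|A_{il}\|_c\le C^{k+1}\|\nabla Q\|_1$ in the second. This proves the inequalities. It also shows that both parametrizations are injective, which gives the dimensions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Fix $\eps\in(0,1/4)$. We begin with (A1). By Lemma~\ref{lem:moment}(a),
\[
v_g=\sqrt n\sum_{1\le|\beta|\le K}(g-g_0)(Q_\beta)\,\psi_\beta,\qquad\psi_\beta\coloneqq\sum_{|\beta|\le|\alpha|\le K}c_{\alpha\beta}h_\alpha.
\]
Lemma~\ref{lem:hermite}(i) and \eqref{eq:tail} give $\|\psi_\beta\|\le C^{|\beta|+1}/\sqrt{|\beta|!}$. Put
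\[
k_0=\lceil(1+\eps)\kappa_n\rceil,\qquad k_1=\lceil(\tfrac12+\eps)\kappa_n\rceil,\qquad k_2=\lceil\log\log n\rceil,
\]
and let $E_n$ be spanned by the $\psi_\beta$ with $1\le|\beta|\le k_{j(\beta)}$. If $\|v_g\|\le\rho$, then $\chi(f_g,f_0)\le2\rho/\sqrt n$ by Lemma~\ref{lem:hermite}(iv). Lemma~\ref{lem:moment}(b) and \eqref{eq:tail} now yield
\[
\dist(v_g,E_n)\le\rho\sum_{j=0}^2n^{1/2-j/4}\frac{C^{k_j+1}}{\sqrt{k_j!}}.
\]
The terms with $j=0,1$ are $n^{-\eps/2+o(1)}$, and the last term decays faster than any power of $1/\log n$. So the distance is at most $1/\rho$ for large $n$. Since $k_2^d=o(\kappa_n)$, Lemma~\ref{lem:moment}(c) gives
\[
\dim E_n\le\frac{\deg V}{r!}\big\{(1+\eps)^r+(d-r)(\tfrac12+\eps)^r+o(1)\big\}\kappa_n^r.
\]
As $\eps$ is arbitrary, part 1 follows from Theorem~\ref{thm:gen}.

For part 2, let $l_0=\lfloor(1-\eps)\kappa_n\rfloor$, $l_1=\lfloor(\frac12-\eps)\kappa_n\rfloor$ and $W_n=W^0_{l_0}+W^1_{l_1}$. The sum is direct because $W^0_{l_0}\cap I=\{0\}$, and so
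\[
\dim W_n=\frac{\deg V}{r!}\big\{(1-\eps)^r+(d-r)(\tfrac12-\eps)^r+o(1)\big\}\kappa_n^r.
\]
Let $Q=A+B$ with $A\in W^0_{l_0}$ and $B\in W^1_{l_1}$. Since $B$ vanishes on the support, Lemma~\ref{lem:spaces} gives $\|A\|_c\le n^{o(1)}\|Q\|_1$. It also gives
\[
\|B\|_c\le n^{o(1)}\big(\|\nabla Q\|_1+\|\nabla A\|_1\big)\le n^{o(1)}\big(\|\nabla Q\|_1+\|Q\|_1\big).
\]
By Lemma~\ref{lem:hermite}(i),
\[
\|Q^*\|\le n^{-\eps/2+o(1)}\big(n^{1/2}\|A\|_c+n^{1/4}\|B\|_c\big)\le n^{-\eps/2+o(1)}\big(n^{1/2}\|Q\|_1+n^{1/4}\|\nabla Q\|_1\big).
\]
Thus (A2) holds with $\eta=\eps/5$, and part 3 of Theorem~\ref{thm:gen} applies.

For part 3, note that $(g-g_0)(Q_\beta)=0$ whenever $j(\beta)\ge1$, because $\Theta\subseteq V$. We may therefore keep only the indices of type $0$ in $E_n$. The space $W_n=W^0_{l_0}$ satisfies (A2) without the gradient term, and Theorem~\ref{thm:gen} applies again.
\end{proof}

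\subsection{Proof of Theorem~\ref{thm:gen}}

This subsection relies only on section~\ref{sec:basic}. Let $p=\dim\cU_n$, and note that $p\le(K+1)^d=o(\rho)$. The set $\cC_n\coloneqq\{v_g:g\in\cG\}\subseteq\cU_n$ is compact and convex, and it contains $0$. Write $\Pi$ for nearest-point projections, and define
\[
\Lambda(z)\coloneqq\sup_{v\in\cC_n}\big(2\langle z,v\rangle-\|v\|^2\big)=\|z\|^2-\dist(z,\cC_n)^2,\qquad z\in\cU_n.
\]
Let $Z$ be a standard Gaussian vector in $\cU_n$, and let $\hat v=\Pi_{\cC_n}Z$. The projection is characterized by
\begin{equation}\label{eq:proj}
\langle Z-\hat v,v-\hat v\rangle\le0,\quad\text{equivalently}\quad2\langle Z,v\rangle-\|v\|^2\le\Lambda(Z)-\|v-\hat v\|^2,\qquad v\in\cC_n.
\end{equation}
Taking $v=0$ shows that $\|\hat v\|^2\le\Lambda(Z)\le\|Z\|^2$. Also $\|Z-\hat v\|\le\|Z\|$.

\begin{lemma}\label{lem:gauss}
On an enlarged probability space, $Z$ can be chosen so that
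\[
2L_n=\Lambda(Z)+o_\bP(1),\qquad\sqrt n\,\chi(f_{\hat g_n},f_0)=\|\hat v\|+o_\bP(1).
\]
In particular, $\|\hat v\|-o_\bP(1)\le\sqrt{T_n}\le\sqrt{\Lambda(Z)}+o_\bP(1)$.
\end{lemma}

\begin{proof}
Identify $\cU_n$ with $\bR^p$ through an orthonormal basis $e_1,\dots,e_p$, and put $\xi_i=(e_1(X_i),\dots,e_p(X_i))$. Then $v(X_i)=\langle\xi_i,v\rangle$ for $v\in\cU_n$. The $\xi_i$ are centered with identity covariance, and $\bE\|\xi_i\|^4\le p^2C^{4K}=n^{o(1)}$ by Lemma~\ref{lem:hermite}(iii).

Yurinskii's coupling \citep[Chapter 10, Theorem 10]{pollard} provides, for any $\delta>0$, a standard Gaussian vector $Z$ with
\[
\bP\Big(\Big\|n^{-1/2}\sum_i\xi_i-Z\Big\|>3\delta\Big)\le CB\big(1+|\log B|/p\big),\qquad B=p\,\delta^{-3}n^{-1/2}\,\bE\|\xi_1\|^3.
\]
For $\delta=n^{-1/7}$ this tends to zero. By Markov's inequality and Lemma~\ref{lem:hermite}(iv), the following bounds also hold with probability tending to one:
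\[
\max_i\|\xi_i\|\le n^{1/3},\quad\Big\|\frac1n\sum_i\xi_i\xi_i^\top-\mathrm{Id}\Big\|_F\le n^{-1/3},\quad\sum_iR_n(X_i)\le n^{-1/2},\quad\|Z\|\le\rho/4.
\]
Work on the intersection of these events. Let $\|v_g\|\le\rho$ and $u_i=f_g(X_i)/f_0(X_i)-1$. Uniformly in such $g$,
\[
\max_i|u_i|\le2\rho n^{-1/6},\qquad\sum_iu_i=\langle Z,v_g\rangle+O(\rho n^{-1/7}),\qquad\sum_iu_i^2=\|v_g\|^2+O(\rho^2n^{-1/3}).
\]
Since $|\log(1+u)-u+u^2/2|\le|u|^3$ for $|u|\le1/2$, we obtain
\begin{equation}\label{eq:quad}
2\{\ell_n(f_g)-\ell_n(f_0)\}=2\langle Z,v_g\rangle-\|v_g\|^2+O(\rho^3n^{-1/7}).
\end{equation}
For large $n$ the right-hand side is negative when $\|v_g\|=\rho$. By concavity of the log-likelihood along the segment from $g_0$ to $g$, the left-hand side is then negative whenever $\|v_g\|\ge\rho$. Thus $\|v_{\hat g_n}\|<\rho$. As $\|\hat v\|\le\rho/4$, maximizing \eqref{eq:quad} proves the first claim. It also shows that $v_{\hat g_n}$ attains $\Lambda(Z)$ up to $o(1)$, so $\|v_{\hat g_n}-\hat v\|=o(1)$ by \eqref{eq:proj}. The second claim now follows from Lemma~\ref{lem:hermite}(iv).
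\end{proof}

The next lemma turns the polynomials in (A2) into directions in which the model is effectively unconstrained.

\begin{lemma}\label{lem:ball}
Under (A2), for large $n$ there is a subspace $F_n\subseteq\cU_n$ with $\dim F_n\ge N_n-1$ such that $\dist(u,\cC_n)\le1$ for all $u\in F_n$ with $\|u\|\le\rho$.
\end{lemma}

\begin{proof}
Put $\tau=\iota\,n^{-1/4-\eta}$. Consider measurable $a:\Theta\to\bR$ and $b:\Theta\to\bR^d$ with $|a|\le1$, $g_0(a)=0$ and $|b|\le1$. For large $n$,
\[
g_{a,b}\coloneqq\tfrac12(1+a)g_0+\tfrac12(\mathrm{id}+\tau b)_\#g_0
\]
belongs to $\cG$. Its first term reweights $g_0$ and its second term displaces it. The linear part of $g_{a,b}-g_0$ is the functional
\[
D_{a,b}(Q)\coloneqq\frac12\int(aQ+\tau\,b\cdot\nabla Q)\,\dif g_0.
\]
Put $v_{a,b}=\sqrt n\sum_{1\le|\alpha|\le K}D_{a,b}(\theta^\alpha)h_\alpha$, and let $\cB$ be the closure of the set of all $v_{a,b}$. It is compact, convex and symmetric. By Taylor's formula, $|(g_{a,b}-g_0)(\theta^\alpha)-D_{a,b}(\theta^\alpha)|\le C^{|\alpha|+1}\tau^2$. Every point of $\cB$ is therefore within $C\sqrt n\,\tau^2\le Cn^{-2\eta}$ of $\cC_n$.

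Let $Q\in W_n$ satisfy $g_0(Q)=0$, and put $y=\Pi_{\cU_n}Q^*$. Choose $a=\frac12\{\mathrm{sgn}\,Q-g_0(\mathrm{sgn}\,Q)\}$ and $b=\nabla Q/|\nabla Q|$, with $b=0$ where the gradient vanishes. By Lemma~\ref{lem:hermite}(ii), $D_{a,b}(1)=0$ and (A2),
\begin{equation}\label{eq:support}
\sup_{v\in\cB}\langle v,y\rangle\ge\sqrt n\,D_{a,b}(Q)=\sqrt n\Big(\frac14\|Q\|_1+\frac\tau2\|\nabla Q\|_1\Big)\ge\frac{n^\eta}4\|Q^*\|\ge\frac{n^\eta}4\|y\|.
\end{equation}
In particular $y=0$ forces $Q=0$, so these vectors $y$ form a space of dimension at least $N_n-1$.

By John's theorem, applied in the span of $\cB$, there is a positive semi-definite operator $A$ on $\cU_n$ such that the image $\mathcal E$ of the unit ball under $A$ satisfies $\mathcal E\subseteq\cB\subseteq\sqrt p\,\mathcal E$. By \eqref{eq:support}, for large $n$ we have $\|Ay\|\ge n^\eta\|y\|/(4\sqrt p)\ge\rho\|y\|$ on a space of dimension at least $N_n-1$. By the min-max principle, $A$ has at least $N_n-1$ eigenvalues that are not smaller than $\rho$. Let $F_n$ be spanned by the corresponding eigenvectors. Its ball of radius $\rho$ lies in $\mathcal E\subseteq\cB$.
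\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Assume (A1). Since $\cC_n$ is convex and contains $0$, we have $\dist(v,E_n)\le(1+\|v\|/\rho)/\rho$ for all $v\in\cC_n$. Expanding squares gives
\begin{equation}\label{eq:upper}
\Lambda(Z)+\|\hat v-\Pi_{E_n}Z\|^2=\|\Pi_{E_n}Z\|^2+2\langle Z-\Pi_{E_n}Z,\hat v\rangle.
\end{equation}
The last term is at most $2\|Z\|(1+\|Z\|/\rho)/\rho$ in absolute value, and this tends to zero in mean because $p=o(\rho)$. As $\|\Pi_{E_n}Z\|=\sqrt{\dim E_n}+O_\bP(1)$, part 1 follows from Lemma~\ref{lem:gauss}.

Assume (A2), and take $F_n$ from Lemma~\ref{lem:ball}. For $u\in F_n$ with $\|u\|\le\rho$, choose $v\in\cC_n$ with $\|u-v\|\le1$. By \eqref{eq:proj},
\[
\langle Z-\hat v,u\rangle\le\langle Z-\hat v,\hat v+u-v\rangle\le\|Z\|(\|Z\|+1).
\]
The supremum of the left-hand side over $u$ is $\rho\|\Pi_{F_n}(Z-\hat v)\|$. Hence
\begin{equation}\label{eq:lower}
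\|\hat v\|\ge\|\Pi_{F_n}Z\|-\|Z\|(\|Z\|+1)/\rho.
\end{equation}
The last term tends to zero in mean square, and part 2 follows from Lemma~\ref{lem:gauss}.

For part 3, set $\nu_n=\bE\Lambda(Z)$. By \eqref{eq:lower} and $\Lambda(Z)\ge\|\hat v\|^2$, we have $\liminf\nu_n/N_n\ge1$. Letting $\eps$ tend to zero slowly, we can choose subspaces $E_n$ as in (A1) with $\dim E_n\le(1+o(1))N_n$. Taking expectations in \eqref{eq:upper} gives
\[
\nu_n+\bE\|\hat v-\Pi_{E_n}Z\|^2=\dim E_n+o(1).
\]
Therefore $\nu_n\sim\dim E_n\sim N_n$ and $\bE\|\hat v-\Pi_{E_n}Z\|^2=o(N_n)$. The function $z\mapsto\Lambda(z)-\|\Pi_{E_n}z\|^2$ is continuously differentiable with gradient $2(\Pi_{\cC_n}z-\Pi_{E_n}z)$. By the Gaussian Poincar\'e inequality, its variance under the law of $Z$ is at most $4\bE\|\hat v-\Pi_{E_n}Z\|^2=o(N_n)$. With Lemma~\ref{lem:gauss}, this yields
\[
2L_n-\nu_n=\|\Pi_{E_n}Z\|^2-\dim E_n+o_\bP(\sqrt{N_n}).
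\]
Since $\|\Pi_{E_n}Z\|^2$ is chi-square with $\dim E_n\to\infty$ degrees of freedom, the normal limit follows. Parts 1 and 2 give $T_n/N_n\to1$ in probability.
\end{proof}

\end{document}
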